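\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Frame operators and spectra of sparse dual frames\\ above the generic sparsity level}
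\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe, up to a factor $1+O(n/\sqrt s)$, the frame operators of the duals with at most $s\ge 2n^2$ non-zero entries of an arbitrary frame of $m$ vectors in dimension $n$. These operators satisfy an explicit system of linear inequalities. Conversely, every solution of the system, multiplied by that factor, dominates the frame operator of such a dual. If $m\ge 2n$, equality can be reached with $2n^2$ further entries. The factor depends neither on $m$ nor on the frame. For $300n^2\le s\le n^3/32$, with $4\mid n$ and $n\mid s$, we show that no convex description has an error of smaller order. As a consequence of the description, for $s\ge 2n^2$ a semidefinite program determines the attainable spectra, in the order of weak majorization, up to a factor $2+O(n/\sqrt s)$.
\end{abstract}

\section{Introduction}

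A redundant frame $\Phi$ of $m$ vectors in dimension $n$ has infinitely many duals $\Psi$, and each of them reconstructs a signal from its frame coefficients. The cost of the reconstruction is governed by the number $\|\Psi\|_0$ of non-zero entries. Its stability is governed by the frame operator $\Psi\Psi^*$. This is the covariance of the error caused by white noise, and its largest eigenvalue controls the error caused by the worst noise of a given energy.

Krahmer, Kutyniok and Lemvig \cite{KKL} analyzed the two criteria one at a time. They proved that $n^2$ entries always suffice and are necessary for generic frames. They also determined all spectra of duals when sparsity is ignored; see also \cite{MRS}. The question behind their work, pursued numerically in \cite{KKL2}, concerns both criteria together. \emph{Given a frame and a budget $s$, which frame operators, and hence which spectra, do the duals with at most $s$ non-zero entries have?}

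Three lines of work bear on this question. Duals of minimal $\ell_1$-norm were proposed in \cite{LLM}, and Dokmani\'c and Gribonval \cite{DG} determined their Frobenius norm for Gaussian frames. Entrywise sampling \cite{AM,BKKS} approximates a given matrix in the spectral norm, but the sampled matrix is in general no longer a dual. Subset selection keeps $k=s/n$ frame vectors and uses their canonical dual; see \cite{AB,KO} for worst-case bounds. The result closest to ours belongs to this third line. Allen-Zhu, Li, Singh and Wang \cite{ALSW} showed that a convex program finds the value of the best subset up to a factor $1+O(\sqrt{n/k})$ when $k/n$ is large. However, the best subset can be worse than the best sparse dual by a factor of order $n$ (Example~\ref{ex:subset}).

We answer the question for all frames and all sparsity patterns, with an error that tends to zero as $s/n^2\to\infty$. Let $\cD_s$ be the set of Hermitian matrices that dominate the frame operator of a dual with at most $s$ non-zero entries. We define a convex set $\cC_s$ by explicit linear inequalities and prove in Theorem~\ref{thm:main} that
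\[
 \Bigl(1+\frac{25n}{\sqrt s}\Bigr)^{3}\,\cC_s\;\subset\;\cD_s\;\subset\;\cC_s
 \qquad\text{for all } s\ge 2n^2 .
\]
Duality is exact, the budget is not exceeded, and the error is relative in every direction, however ill-conditioned the frame may be. The order $n/\sqrt s$ is optimal (Theorem~\ref{thm:sharp}). A restriction on $s$ is unavoidable, since for $s<n^2$ the set $\cD_s$ is generically empty. We have not tried to optimize the constants.

It is a classical principle that sums of many small non-convex sets are almost convex. The Shapley--Folkman lemma \cite{Starr}, applied to the columns of $\Psi$, gives a result of the above kind at the price of $O(n^3)$ extra entries. This says nothing unless $m$ is large compared with $n^2$. The Lyapunov theorem of Akemann and Weaver \cite{AW}, based on \cite{MSS}, is closer in spirit, but it concerns vectors of small norm and does not preserve linear equations exactly. Our proof uses the barrier method of Batson, Spielman and Srivastava \cite{BSS}, in a randomized form in which an inverse matrix decreases in expectation, as in the work of Cohen, Musco and Pachocki \cite{CMP}. The new ingredient is a rounding step, Lemma~\ref{lem:step}, whose probability of failure is controlled by the variance of a column alone. It allows us to keep all $n^2$ duality equations with a number of dense columns that does not depend on $m$.

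Section~\ref{sec:setup} fixes the notation, introduces $\cC_s$ and interprets it in terms of random duals. Section~\ref{sec:construction} turns a random dual into a sparse dual. Section~\ref{sec:spectral} contains the main theorem, its consequences for spectra, and the proof of sharpness.

\section{Setup and first observations}\label{sec:setup}

\subsection{Frames and sparse duals}

Let $\K$ be $\mathbb R$ or $\mathbb C$. A \emph{frame} for $\K^n$ is a matrix $\Phi\in\K^{n\times m}$ of rank $n$. Its columns are $\phi_1,\dots,\phi_m$, and its frame operator is $S=\Phi\Phi^*$. A matrix $\Psi\in\K^{n\times m}$ is a \emph{dual} of $\Phi$ if $\Psi\Phi^*=\Id$. The canonical dual is $S^{-1}\Phi$. The duals are the matrices $\Psi=S^{-1}\Phi+Z$ with $Z\Phi^*=0$, and then
\begin{equation}\label{eq:excess}
 \Psi\Psi^*=S^{-1}+ZZ^* .
\end{equation}

We write $x_i$ for the columns and $x^j$ for the rows of a matrix $X$, and $\|X\|$ for its spectral norm. The symbol $\preceq$ denotes the positive semidefinite order. By the \emph{spectrum} of a dual we mean the eigenvalues of $\Psi\Psi^*$ in non-increasing order. All random variables take finitely many values, each with positive probability.

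\begin{definition}
For $s>0$, let $\cD_s=\cD_s(\Phi)$ be the set of Hermitian matrices $T$ such that $\Psi\Psi^*\preceq T$ for some dual $\Psi$ with $\|\Psi\|_0\le s$.
\end{definition}

Little is lost by asking for domination instead of equality. This follows from the construction of tight duals in \cite{KKL}, carried out on $2n$ columns.

\begin{lemma}\label{lem:fill}
If $m\ge 2n$, then every $T\in\cD_s$ is the frame operator of a dual with at most $s+2n^2$ non-zero entries.
\end{lemma}

\begin{proof}
Let $\Psi$ be a dual with $\Psi\Psi^*\preceq T$ and $\|\Psi\|_0\le s$. The matrix formed by the first $2n$ columns of $\Phi$ has a kernel of dimension at least $n$. Hence there is $U\in\K^{n\times m}$, supported on these columns, with $UU^*=\Id$ and $U\Phi^*=0$. The matrix $\Psi_1=\Psi(\Id-U^*U)$ is a dual with $\Psi_1U^*=0$ and $\Psi_1\Psi_1^*\preceq T$. So $\Psi_1+(T-\Psi_1\Psi_1^*)^{1/2}U$ is a dual with frame operator $T$. It differs from $\Psi$ in at most $2n$ columns.
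\end{proof}

\subsection{A system of linear inequalities}

For an $n\times n$ matrix $W\succ0$ and $y\in\K^n$, put
\begin{equation}\label{eq:F}
 F_W(y)=\max_{x\in\K^n}\bigl(2\re x^*y-x^*Wx-\|x\|_0\bigr)
 =\max_{J\subset\{1,\dots,n\}}\bigl(y_J^*W_J^{-1}y_J-|J|\bigr).
\end{equation}
Here $y_J$ and $W_J$ are the subvector and the principal submatrix indexed by $J$, and the empty set contributes $0$. For diagonal $W$ we have $F_W(y)=\sum_j(|y_j|^2/W_{jj}-1)_+$, and a maximizer $x$ is found by hard thresholding.

\begin{definition}
For $s>0$, let $\cC_s=\cC_s(\Phi)$ be the set of Hermitian matrices $T$ such that
\begin{equation}\label{eq:ineq}
 \tr(WT)+s\;\ge\;2\re\tr L-\sum_{i=1}^mF_W(L\phi_i)
 \qquad\text{for all } W\succ0 \text{ and } L\in\K^{n\times n}.
\end{equation}
\end{definition}

This set is closed and convex. Each frame vector enters \eqref{eq:ineq} through its own term, and neither the duality equations nor a sparsity pattern of the whole matrix appear.

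\subsection{Random duals}

We call a random matrix $X\in\K^{n\times m}$ a \emph{random dual} if $\E X$ is a dual. Its values need not be duals.

\begin{proposition}\label{prop:random}
A Hermitian matrix $T$ lies in $\cC_s$ if and only if there is a random dual $X$ with $\E XX^*\preceq T$ and $\E\|X\|_0\le s$. In particular, $\cD_s\subset\cC_s$, and
\begin{equation}\label{eq:thin}
 T\in\cC_s\quad\Longrightarrow\quad p^{-1}T\in\cC_{ps}\qquad\text{for }0<p\le1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\cQ$ be the set of triples $(M,T',s')$ for which some random matrix $X$ satisfies $\Phi\,\E X^*=M$, $\E XX^*\preceq T'$ and $\E\|X\|_0\le s'$. This set is convex.

It is also closed. By Carath\'eodory's theorem we may assume that $X$ takes a bounded number of values $X_k$, with probabilities $p_k$. Along a convergent sequence in $\cQ$ the quantities $p_k$ and $\sqrt{p_k}X_k$ are bounded, so we may assume that they converge. A value with $p_k\to0$ contributes $p_kX_k\to0$ to the mean and a non-negative amount to the other two expectations, so it can be discarded. The remaining values converge, and $\|\cdot\|_0$ is lower semicontinuous. Hence the limit lies in $\cQ$.

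For $W\succ0$, minimizing column by column gives
\[
 \inf_{(M,T',s')\in\cQ}\bigl(\tr(WT')+s'-2\re\tr(LM)\bigr)=-\sum_{i=1}^mF_W(L\phi_i).
\]
Thus $(\Id,T,s)\in\cQ$ implies \eqref{eq:ineq}. If $(\Id,T,s)\notin\cQ$, then some functional $\tr(WT')+\tau s'-2\re\tr(LM)$ is strictly smaller at this point than its infimum over $\cQ$. Since $T'$ and $s'$ can be increased within $\cQ$, we have $W\succeq0$ and $\tau\ge0$. The functional $\tr T'+s'$ is non-negative on $\cQ$, so adding a small positive multiple of it preserves the strict inequality. After rescaling we have $W\succ0$ and $\tau=1$, and \eqref{eq:ineq} fails.

For \eqref{eq:thin}, replace $X$ by $p^{-1}X$ with probability $p$ and by $0$ otherwise.
\end{proof}

\section{Construction of sparse duals}\label{sec:construction}

We go through the columns of a random dual one at a time. Most columns are \emph{fixed} at a value obtained by sampling. The others are left \emph{free}. They are charged $n$ entries each and are used at the end to restore duality. A positive definite matrix $B$ records how much room remains for this correction.

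\subsection{A single column}

\begin{lemma}\label{lem:step}
Let $x$ be a random vector in $\K^n$, and put $\sigma=\E\|x\|_0$. Let $w$ be an affine map from the convex hull of the values of $x$ into a finite-dimensional Hilbert space $\cH$, and let $\mu$ and $V$ be the mean and the covariance of $w(x)$. Let $B\succ0$ be an operator on $\cH$. Then there is a random choice among outcomes of the two types
\begin{align*}
 \text{free:}\qquad & B'=B+V+\mu\mu^*, && c=n,\\
 \text{fixed at $\psi$:}\qquad & B'=B+V+\mu\mu^*-w(\psi)w(\psi)^*, && c=\|\psi\|_0,
\end{align*}
such that $B'\succ0$ always, and
\begin{align}
 \E\,(B')^{-1}&\preceq B^{-1},\label{eq:super}\\
 \E\,c&\le\bigl(1+6\mu^*B^{-1}\mu\bigr)\sigma+3n\tr(B^{-1}V).\label{eq:cost}
\end{align}
\end{lemma}

\begin{proof}
The statement is invariant under an invertible linear change of variables in $\cH$. We may therefore assume that $B+V=\Id$. Put $\ell=\|\mu\|^2$ and $g=\tr V$. Since $B^{-1}\succeq\Id$, for \eqref{eq:cost} it suffices to show that $\E c\le(1+6\ell)\sigma+3ng$. If $g\ge1/2$, the free outcome has all the required properties. Assume that $g<1/2$.

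We first reduce the variance by averaging, as in Maurey's argument \cite{Pisier}. Let $a=1+4\ell$, and let $\nu$ be a random integer in $\{\lfloor a\rfloor,\lfloor a\rfloor+1\}$ with mean $a$. Then $\E\nu^{-1}\le2/(1+a)$. Indeed, for $a<2$ the left side equals $(3-a)/2$, and for $a\ge2$ we have $\nu\ge(1+a)/2$. Let $\bar x$ be the average of $\nu$ independent copies of $x$, and write $w=w(\bar x)=\mu+\xi$. If $\E_0$ denotes the expectation in this experiment, then
\begin{equation}\label{eq:avg}
 \E_0\xi=0,\qquad \E_0\xi\xi^*\preceq\frac{V}{1+2\ell},\qquad \E_0\|\bar x\|_0\le(1+4\ell)\sigma .
\end{equation}

Next we reweight the experiment. Put $\beta=\mu^*\xi$ and $\gamma=\|\xi\|^2$, so that $|\beta|^2\le\ell\gamma$ and $\E_0\gamma\le g/(1+2\ell)$. Define
\[
 H=(\Id+\mu\mu^*)^{-1}=\Id-\frac{\mu\mu^*}{1+\ell},\qquad D=(1+\ell)(1-w^*Hw).
\]
Expanding gives $D=1-2\re\beta+|\beta|^2-(1+\ell)\gamma$. Consequently,
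\begin{equation}\label{eq:D}
 \E_0D_+\ge\E_0D\ge1-g\qquad\text{and}\qquad D_+\le1+2|\beta| .
\end{equation}
With probability $2g$ we choose the free outcome. Otherwise we fix the column at a value of $\bar x$, drawn with density $D_+/\E_0D_+$. Relative to $\E_0$, the fixed outcomes thus have density
\begin{equation}\label{eq:density}
 \frac{(1-2g)D_+}{\E_0D_+}\le\frac{1-2g}{1-g}\,D_+\le\frac{D_+}{1+g}.
\end{equation}

For the free outcome, $(B')^{-1}=H$. For a fixed outcome we have $D>0$, hence $B'\succ0$, and the Sherman--Morrison formula gives $(B')^{-1}=H+(1+\ell)D^{-1}Hww^*H$. Using \eqref{eq:density}, $\E_0\xi=0$ and $H\mu=\mu/(1+\ell)$, we obtain
\begin{equation}\label{eq:inverse}
 \E\,(B')^{-1}\preceq H+\frac1{1+g}\Bigl(\frac{\mu\mu^*}{1+\ell}+(1+\ell)\,\E_0H\xi\xi^*H\Bigr).
\end{equation}
Now $H\xi=\xi-\beta\mu/(1+\ell)$. For every $z\in\cH$, the Cauchy--Schwarz inequality yields
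\[
 (1+\ell)|z^*H\xi|^2\le(1+\ell)\Bigl(|z^*\xi|+\frac{\sqrt{\ell\gamma}}{1+\ell}|z^*\mu|\Bigr)^2
 \le(1+2\ell)\Bigl(|z^*\xi|^2+\frac{\gamma\,|z^*\mu|^2}{1+\ell}\Bigr).
\]
By \eqref{eq:avg} it follows that $(1+\ell)\E_0H\xi\xi^*H\preceq V+g\mu\mu^*/(1+\ell)$. Inserting this into \eqref{eq:inverse} gives
\[
 \E\,(B')^{-1}\preceq H+\frac{\mu\mu^*}{1+\ell}+V=\Id+V\preceq(\Id-V)^{-1}=B^{-1},
\]
which is \eqref{eq:super}.

Finally, \eqref{eq:D} and \eqref{eq:density} show that $\E c\le2gn+\E_0\bigl[(1+2|\beta|)\|\bar x\|_0\bigr]$. Since $\|\bar x\|_0^2\le n\|\bar x\|_0$, we have
\[
 2\,\E_0\bigl[|\beta|\,\|\bar x\|_0\bigr]\le2\Bigl(\frac{\ell g}{1+2\ell}\cdot n(1+4\ell)\sigma\Bigr)^{1/2}
 \le2\sqrt{2\ell\sigma\cdot gn}\le2\ell\sigma+gn .
\]
Together with \eqref{eq:avg} this gives $\E c\le(1+6\ell)\sigma+3gn$.
\end{proof}

\subsection{From random duals to duals}

In the next theorem the error is relative to $T-S^{-1}$. It is therefore informative also for duals whose frame operator is very close to the canonical one.

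\begin{theorem}\label{thm:round}
Let $\Phi$ be a frame for $\K^n$, let $s,\varepsilon>0$, and let $T\in\cC_s$. Then $\Phi$ has a dual $\Psi$ with
\[
 \Psi\Psi^*\preceq T+\varepsilon\,(T-S^{-1})\qquad\text{and}\qquad
 \|\Psi\|_0\le s+7n\sqrt s+\Bigl(1+\frac4\varepsilon\Bigr)n^2 .
\]
\end{theorem}

\begin{proof}
Let $X$ be a random dual as in Proposition~\ref{prop:random}, and put $R=T-S^{-1}$. As in \eqref{eq:excess}, we have $\E(X-S^{-1}\Phi)(X-S^{-1}\Phi)^*\preceq R$. In particular, $R\succeq0$, and all values of $x_i-S^{-1}\phi_i$ lie in $\ran R$. Define
\[
 \cH=\ran R\oplus\K^n,\qquad w_i(\psi)=\begin{pmatrix}\psi-S^{-1}\phi_i\\ \phi_i\end{pmatrix},
\]
and let $\mu_i$ and $V_i$ be the mean and the covariance of $w_i(x_i)$. Since $\E X$ is a dual and the second component of $w_i$ is constant,
\begin{equation}\label{eq:total}
 \sum_{i=1}^m(\mu_i\mu_i^*+V_i)\preceq R\oplus S,\qquad \sum_{i=1}^mV_i\preceq R\oplus0 .
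\end{equation}

\emph{Step 1: an initial set of free columns.} For $I\subset\{1,\dots,m\}$, put
\[
 \Gamma_I=(\varepsilon R\oplus0)+\sum_{i\in I}\mu_i\mu_i^* .
\]
This operator is positive definite on $\cH$ if $(\phi_i)_{i\in I}$ spans $\K^n$. Suppose that $\Gamma_I\succ0$, and let $r$ be the rank of $R$. We claim that
\begin{equation}\label{eq:traces}
 \tr\bigl(\Gamma_I^{-1}(R\oplus0)\bigr)\le\frac n\varepsilon,\qquad
 \sum_{i\in I}\mu_i^*\Gamma_I^{-1}\mu_i\le d:=n+\frac n{1+\varepsilon}.
\end{equation}
The first bound holds because $\varepsilon R\oplus0$ has rank $r\le n$ and is dominated by $\Gamma_I$. For the second, note that the upper left block of $\Gamma_I$ is at most $(1+\varepsilon)R$. Hence the upper left block of $\Gamma_I^{-1}$ is at least $((1+\varepsilon)R)^{-1}$ on $\ran R$. The sum in \eqref{eq:traces} equals $n+r-\varepsilon\tr(\Gamma_I^{-1}(R\oplus0))$, so it is at most $n+r-\varepsilon r/(1+\varepsilon)\le d$.

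Let $q=\lfloor d+\sqrt{12s}\rfloor$. Then $q\ge n$ and
\begin{equation}\label{eq:nq}
 nq\le n^2+n^2/\varepsilon+n\sqrt{12s}.
\end{equation}
If $q\ge m$, the canonical dual proves the theorem. Otherwise choose $I$ of size $q$ to maximize $\det\Gamma_I$. The maximum is positive. We use the standard exchange argument for maximal volume (see, e.g., \cite{OK}). Fix $i\notin I$, put $I'=I\cup\{i\}$, and let $h_k=\mu_k^*\Gamma_{I'}^{-1}\mu_k$ for $k\in I'$. Since $\det\Gamma_{I'\setminus\{k\}}=(1-h_k)\det\Gamma_{I'}$, the number $h_i$ is the smallest of the $h_k$. Thus $h_i\le d/(q+1)$ by \eqref{eq:traces} for $I'$, and
\begin{equation}\label{eq:leverage}
 \mu_i^*\Gamma_I^{-1}\mu_i=\frac{h_i}{1-h_i}\le\frac{d}{q+1-d}\le\frac{2n}{\sqrt{12s}}\qquad\text{for all } i\notin I .
\end{equation}

\emph{Step 2: the other columns.} Declare the columns in $I$ free, and start with $B=\Gamma_I$. For each $i\notin I$ in increasing order, apply Lemma~\ref{lem:step} to $x_i$, $w_i$ and the current $B$, and replace $B$ by $B'$. By \eqref{eq:super}, we have $\E B^{-1}\preceq\Gamma_I^{-1}$ at every stage. The bound \eqref{eq:cost} is affine and monotone in $B^{-1}$. Hence, by \eqref{eq:total}, \eqref{eq:traces} and \eqref{eq:leverage}, the expected sum of the charges $c$ is at most
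\[
 \Bigl(1+\frac{12n}{\sqrt{12s}}\Bigr)s+\frac{3n^2}{\varepsilon}=s+n\sqrt{12s}+\frac{3n^2}\varepsilon .
\]
Choose a realization that does not exceed this bound. Let $J$ be its set of fixed columns, with values $\psi_i$. By \eqref{eq:nq} and $2\sqrt{12}<7$, every matrix that has the columns $\psi_i$, $i\in J$, obeys the asserted bound on $\|\cdot\|_0$.

\emph{Step 3: restoring duality.} The final $B$ is positive definite. By \eqref{eq:total}, this implies
\[
 \sum_{i\in J}w_i(\psi_i)w_i(\psi_i)^*\prec(1+\varepsilon)R\oplus S .
\]
Let $Z_J$ and $\Phi_J$ have the columns $\psi_i-S^{-1}\phi_i$ and $\phi_i$, $i\in J$, and put $G=S-\Phi_J\Phi_J^*=\Phi_{J^c}\Phi_{J^c}^*$. The last inequality says that
\begin{equation}\label{eq:block}
 \begin{pmatrix}(1+\varepsilon)R-Z_JZ_J^*&-Z_J\Phi_J^*\\ -\Phi_JZ_J^*&G\end{pmatrix}\succ0\qquad\text{on }\cH .
\end{equation}
Complete $Z_J$ to a matrix $Z\in\K^{n\times m}$ by setting $Z_{J^c}=-Z_J\Phi_J^*G^{-1}\Phi_{J^c}$. Then $Z\Phi^*=0$. The Schur complement of $G$ in \eqref{eq:block} shows that
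\[
 ZZ^*=Z_JZ_J^*+Z_J\Phi_J^*G^{-1}\Phi_JZ_J^*\preceq(1+\varepsilon)R .
\]
So $\Psi=S^{-1}\Phi+Z$ is a dual with the columns $\psi_i$, $i\in J$, and \eqref{eq:excess} gives $\Psi\Psi^*\preceq T+\varepsilon R$.
\end{proof}

\begin{remark}
The proof is constructive once $X$ is known. Step~1 needs only a set that no single exchange improves. Step~2 is one pass through the columns. The reweighting in Lemma~\ref{lem:step} can be done by drawing values of $\bar x$ and accepting each with probability $(1-w^*Hw)_+$ until one is accepted.
\end{remark}

\section{Spectral properties of sparse duals}\label{sec:spectral}

\subsection{The set of frame operators}

Throughout this section we write
\[
 \kappa=\Bigl(1+\frac{25n}{\sqrt s}\Bigr)^3 .
\]

\begin{theorem}\label{thm:main}
Let $\Phi$ be a frame of $m$ vectors for $\K^n$, and let $s\ge2n^2$.
\begin{enumerate}
\item[(i)] The frame operator of every dual with at most $s$ non-zero entries satisfies \eqref{eq:ineq}.
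\item[(ii)] If $T$ satisfies \eqref{eq:ineq}, then there is a dual $\Psi$ with $\|\Psi\|_0\le s$ and $\Psi\Psi^*\preceq\kappa T$.
\item[(iii)] If $T$ satisfies \eqref{eq:ineq} and $m\ge2n$, then there is a dual $\Psi$ with $\|\Psi\|_0\le s+2n^2$ and $\Psi\Psi^*=\kappa T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is contained in Proposition~\ref{prop:random}, and (iii) follows from (ii) and Lemma~\ref{lem:fill}. For (ii), put $t=n/\sqrt s\le1/\sqrt2$ and $y=1+25t<19$. By \eqref{eq:thin}, we have $y^2T\in\cC_{s/y^2}$. Theorem~\ref{thm:round} with $\varepsilon=25t$ gives a dual with $\Psi\Psi^*\preceq y^3T$ and
\[
 \frac{\|\Psi\|_0}s\le\frac1{y^2}+\frac{7t}y+t^2+\frac{4t}{25}
 \le\frac1{y^2}+\frac{7t}y+t=1-\frac{t\,(25+18y-y^2)}{y^2}\le1 .\qedhere
\]
\end{proof}

\begin{remark}
For $n^2<s<2n^2$, take $p$ small in \eqref{eq:thin} and $\varepsilon$ large. This gives (ii) with a factor that depends only on $s/n^2$. For $s<n^2$ no factor works for all frames, because $\cD_s$ is empty for generic frames \cite{KKL}, whereas $\cC_s$ is never empty by \eqref{eq:thin}.
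\end{remark}

For $m\ge2n$, the theorem identifies the spectra of sparse duals with the spectra of the matrices in $\cC_s$, up to the factor $\kappa$ in each eigenvalue and $2n^2$ entries in the budget. For $m<2n$, a budget $s\ge2n^2$ is no constraint, and the spectra are those found in \cite{KKL}.

The theorem also links the worst-case error to the mean squared error. Define
\[
 B_s=\min\|\Psi\|^2,\qquad M_s(W)=\inf\tr(W\Psi\Psi^*),
\]
where $\Psi$ ranges over the duals with $\|\Psi\|_0\le s$. Thus $B_s$ is the best upper frame bound, and $M_s(W)$ is the best mean squared error under white noise, measured with the weight $W\succeq0$.

\begin{corollary}\label{cor:bound}
Let $\Phi$ be a frame of $m$ vectors for $\K^n$, and let $s\ge2n^2$. Let $b$ be either of the two numbers
\[
 \sup_{W\succ0,\;L}\frac{2\re\tr L-\sum_iF_W(L\phi_i)-s}{\tr W},
 \qquad\qquad \sup_{W\succeq0,\;\tr W=1}M_s(W).
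\]
Then $b\le B_s\le\kappa b$. If $m\ge2n$, then every number at least $\kappa b$ is the frame bound of a tight dual with at most $s+2n^2$ non-zero entries.
\end{corollary}

\begin{proof}
The first number is the least $b$ with $b\,\Id\in\cC_s$. By separation, the second is the least $b$ for which $b\,\Id$ lies in the closed convex hull of $\cD_s$. This hull lies between $\cD_s$ and $\cC_s$. Now apply Theorem~\ref{thm:main}.
\end{proof}

For symmetric frames the answer has a closed form.

\begin{example}
Suppose that $S=\Id$ and that the frame vectors are permuted, up to unimodular factors, by a group of unitary monomial matrices with which only scalar matrices commute. A full Gabor frame in $\mathbb C^n$ with any normalized window is an example. Let $s$ be an integer with $2n^2\le s\le mn$, and let $E_s$ be the sum of the $s$ largest squared moduli of the entries of $\Phi$. Every dual with $\|\Psi\|_0\le s$ satisfies $n=\tr\Psi\Phi^*\le(E_s\tr\Psi\Psi^*)^{1/2}$. Hence the mean of its spectrum is at least $n/E_s$.

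Conversely, let $\tau$ be the $s$th largest modulus. Keep either the entries of $\Phi$ of modulus $>\tau$ or those of modulus $\ge\tau$, with probabilities such that $s$ positions are kept on average. Let $X$ be $n/E_s$ times the result. Both $\E X\Phi^*$ and $\E XX^*$ commute with the group, and their traces are $n$ and $n^2/E_s$. Thus $X$ is a random dual and $(n/E_s)\Id\in\cC_s$. We conclude that
\[
 n/E_s\le B_s\le\kappa\,n/E_s .
\]
\end{example}

\subsection{A semidefinite program for the spectra}

For general $W$, the maximum in \eqref{eq:F} runs over $2^n$ sets. If only the spectrum matters, a program of polynomial size suffices, at the price of a factor $2$. For non-increasing sequences, write $\lambda'\prec_w\lambda$ if every partial sum of $\lambda'$ is at most the corresponding partial sum of $\lambda$. Given $\lambda$, consider the following conditions on a matrix $Y\in\K^{n\times m}$ and a Hermitian matrix $T$ with eigenvalues $\lambda(T)$:
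\begin{equation}\label{eq:sdp}
 Y\Phi^*=\Id,\qquad YY^*\preceq T,\qquad \sum_{j=1}^n\frac{\|y^j\|_1^2}{T_{jj}}\le s,\qquad \lambda(T)\prec_w\lambda .
\end{equation}
Each of them has a standard semidefinite representation of polynomial size.

\begin{theorem}\label{thm:sdp}
Let $\Phi$ be a frame for $\K^n$, and let $s\ge2n^2$.
\begin{enumerate}
\item[(i)] If some dual with at most $s$ non-zero entries has spectrum $\prec_w\lambda$, then \eqref{eq:sdp} is feasible.
\item[(ii)] If \eqref{eq:sdp} is feasible, then some dual with at most $s$ non-zero entries has spectrum $\prec_w2\kappa\lambda$.
\end{enumerate}
In particular, $b\le B_s\le2\kappa b$ for
\[
 b=\min_{Y\Phi^*=\Id}\ \max\Bigl\{\|Y\|^2,\ \frac1s\sum_{j=1}^n\|y^j\|_1^2\Bigr\}.
\]
\end{theorem}

\begin{proof}
For (i), take $Y=\Psi$ and $T=\Psi\Psi^*$, and use $\|\psi^j\|_1^2\le\|\psi^j\|_0\,T_{jj}$.

For (ii), we use row-wise $\ell_1$-sampling, as in \cite{BKKS}. Put
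\[
 p_{ji}=\min\bigl\{1,\ |y_{ji}|\,\|y^j\|_1/T_{jj}\bigr\}.
\]
Let $X$ have independent entries, equal to $y_{ji}/p_{ji}$ with probability $p_{ji}$ and to $0$ otherwise. Then $\E X=Y$ and $\E\|X\|_0\le s$. The entry $(j,i)$ has variance at most $|y_{ji}|\,T_{jj}/\|y^j\|_1$. Hence $\E XX^*\preceq T+\Diag T$, where $\Diag T$ is the diagonal part of $T$. By Proposition~\ref{prop:random} and Theorem~\ref{thm:main}, there is a dual with $\|\Psi\|_0\le s$ and $\Psi\Psi^*\preceq\kappa(T+\Diag T)$. The inequalities of Ky Fan and Schur give $\lambda(T+\Diag T)\prec_w2\lambda(T)$.

The last assertion is the case of constant $\lambda$, in which $T$ may be taken to be $\lambda_1\Id$.
\end{proof}

\begin{example}\label{ex:subset}
Let $m=n^2$, $s=2n^2$ and $\Phi_0=n^{-1/2}[\Id,\dots,\Id]$. The canonical dual of $\Phi_0$ has norm $1$, and the squared $\ell_1$-norms of its rows add up to $n^2$. For every frame $\Phi$ sufficiently close to $\Phi_0$, we therefore have $b\le2$ in Theorem~\ref{thm:sdp}. So $B_s$ is bounded by an absolute constant. This includes generic frames, which have no dual with fewer than $n^2$ entries.

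On the other hand, we may assume that $\|\phi_i\|^2\le2/n$ for all $i$. A dual supported on $s/n=2n$ columns then satisfies $n=\tr\Psi\Phi^*\le2\sqrt n\,\|\Psi\|$. Every dual obtained by selecting $s/n$ frame vectors thus has upper frame bound at least $n/4$.
\end{example}

\subsection{Sharpness of the error term}

We finally show that the error of order $n/\sqrt s$ comes from the non-convexity of $\cD_s$ itself. It cannot be removed by another choice of the convex set. The proof uses an argument of Alon--Boppana type. Such arguments give the corresponding gap for subset selection \cite{NST}. Here we must also exclude all other sparsity patterns, and we do so with a degenerating change of basis.

\begin{theorem}\label{thm:sharp}
Let $n$ be a multiple of $4$, and let $s$ be a multiple of $n$ with $300n^2\le s\le n^3/32$. Then there are a frame for $\K^n$ and a matrix $T\in\conv\cD_s\subset\cC_s$ such that
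\[
 \Bigl(1+\frac{n}{16\sqrt s}\Bigr)T\notin\cD_s .
\]
\end{theorem}

\begin{proof}
Put $N=n/4$, $m=N^2$, $t=n/\sqrt s$ and $p=s/(mn)\le1/2$. Index the columns by the pairs $(a,b)\in\{1,\dots,N\}^2$. The functions $u(a,b)=f(a)+h(b)$ form a space of dimension $2N-1$. Choose a real $n\times m$ matrix $\Phi_0$ with orthonormal rows such that the last $2N-1$ rows span this space and the last row is constant.

For $\tau>0$, let $A_\tau$ be the $n\times n$ Vandermonde matrix with the columns $(1,z,\dots,z^{n-1})^{\mathsf T}$, $z=\tau,2\tau,\dots,n\tau$. Divided differences show that the span of any $r$ of these columns converges to $\Span(e_1,\dots,e_r)$ as $\tau\to0$. Our frame is $\Phi_\tau=A_\tau^*\Phi_0$ for small $\tau$. Its frame operator is $S_\tau=A_\tau^*A_\tau$, and $\Psi$ is a dual of $\Phi_\tau$ if and only if $A_\tau\Psi$ is a dual of $\Phi_0$.

\emph{A point of the convex hull.} Let $k=s/n$. For a set $I$ of $k$ columns, let $S_I$ be the sum of $\phi_i\phi_i^*$ over these columns of $\Phi_\tau$. If $S_I$ is invertible, then $S_I^{-1}\in\cD_s$, as the canonical dual of the subframe shows. The Cauchy--Binet formula gives
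\[
 \sum_I\det S_I=\binom{m-n}{k-n}\det S_\tau,\qquad
 \sum_I\operatorname{adj}S_I=\binom{m-n+1}{k-n+1}\operatorname{adj}S_\tau .
\]
Choose $I$ with probability proportional to $\det S_I$. Since the adjugates are positive semidefinite, we obtain the volume sampling bound of \cite{AB,DW},
\[
 \E S_I^{-1}\preceq\frac{m-n+1}{k-n+1}\,S_\tau^{-1}\preceq T:=\frac{S_\tau^{-1}}{p\,(1-t^2)} .
\]
Hence $T\in\conv\cD_s$. Put $\theta=1+t/8$. Since $t\le300^{-1/2}$, we have $1+t/16\le\theta(1-t^2)$. It therefore suffices to show that $\theta p^{-1}S_\tau^{-1}\notin\cD_s(\Phi_\tau)$ for some $\tau$.

\emph{Passing to the limit.} Suppose the contrary, and let $\Psi_\tau$ be corresponding duals. Then $\|A_\tau\Psi_\tau\|^2\le\theta/p$. Along a sequence $\tau\to0$, the support of $\Psi_\tau$ is constant and $A_\tau\Psi_\tau$ converges to a dual $Y$ of $\Phi_0$ with $\|Y\|^2\le\theta/p$. Let $r_i$ be the number of non-zero entries in the $i$th column of $\Psi_\tau$. Then $y_i\in\Span(e_1,\dots,e_{r_i})$. The sets $G_j=\{i:r_i\ge j\}$ satisfy
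\begin{equation}\label{eq:count}
 \sum_{j=1}^n|G_j|=\sum_ir_i\le s .
\end{equation}
If $v\in\Span(e_j,\dots,e_n)$, then $Y^*v$ is supported on $G_j$, and $\|v\|^2=\langle\Phi_0^*v,Y^*v\rangle$. Put $\delta=pN/\theta\le N/2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lower}
 \sum_{i\in G_j}|u_i|^2\ge\frac\delta N\|u\|^2\qquad\text{for all $u$ in the span of the rows $j,\dots,n$ of $\Phi_0$.}
\end{equation}

\emph{Counting.} The constant function in \eqref{eq:lower} shows that $|G_j|\ge\delta N$ for every $j$. Now let $j\le2N$, so that \eqref{eq:lower} applies to all functions $f(a)+h(b)$. Let $d_b$ be the number of indices $a$ with $(a,b)\in G_j$. Taking for $u$ the indicator of a single value of $b$ gives $d_b\ge\delta$. Next let the $f(a)$ be independent random signs, and put
\[
 h(b)=-d_b^{-1/2}\sum_{a:\,(a,b)\in G_j}f(a).
\]
Then $\E|f(a)+h(b)|^2$ equals $2-2d_b^{-1/2}$ on $G_j$ and $2$ elsewhere. Taking expectations in \eqref{eq:lower}, we find
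\[
 |G_j|\ge\delta N+\Bigl(1-\frac\delta N\Bigr)\sum_b\sqrt{d_b}\ge\delta N+\frac{N\sqrt\delta}2 .
\]
Since $s=pN^2n=\theta\delta Nn$, the bound \eqref{eq:count} now implies $\theta\delta Nn\ge\delta Nn+N^2\sqrt\delta$. This means that $\theta\ge1+1/(4\sqrt\delta)$. But $\delta<pN=4/t^2$, so $\theta>1+t/8$, a contradiction.
\end{proof}

\end{document}
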